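\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hte}{\hat\theta}
\newcommand{\sm}{\mathtt{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the convergence of the stochastic EM algorithm with anisotropic Langevin sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AMALA-SAEM algorithm of Allassonni\`ere and Kuhn estimates the parameters of a model with high dimensional hidden variables. Their main theorem states that its iterates approach the stationary points of the likelihood almost surely. We give a short, self-contained proof which rests on two properties of the maximization step. First, this step never lowers the complete likelihood of the current sample, so the Markov kernels need no common drift function. Second, once an average of the noise is subtracted from the iterates, the observed likelihood increases up to an error quadratic in this average. A single supermartingale then gives both stability and convergence. No ergodic theorem, no general theorem on stochastic approximation and no form of Sard's theorem is used. Several of the original assumptions are dropped. One of them cannot hold on the whole Euclidean space, and we also prove the theorem with a verifiable condition in its place.
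\end{abstract}

\section{Introduction}

The subject of this paper is maximum likelihood estimation with hidden variables whose posterior distribution cannot be sampled exactly. The motivating example is the deformable template model of \cite{AAT}, in which each image hides a high dimensional deformation.

The stochastic approximation EM (SAEM) algorithm was shown to converge in \cite{DLM} when exact sampling is possible. It was combined with Markov chain sampling in \cite{KL}, for hidden variables in a compact set. This restriction was lifted in \cite{AKT} by extending the theory of truncation on random boundaries of \cite{AMP}. Allassonni\`ere and Kuhn \cite{AK} then introduced a faster sampler, the Anisotropic Metropolis Adjusted Langevin Algorithm (AMALA). Their Theorem~1 gives the almost sure convergence of the resulting AMALA-SAEM algorithm.

The proof of that theorem has several layers. It adapts the analysis of level sets in \cite{JH,At} to obtain a drift function for each kernel, and merges these functions into one. It then appeals to geometric ergodicity to solve the Poisson equation, and proves that the kernels and their iterates are H\"older in the parameter. Finally it applies \cite[Theorem~4.1]{AKT}. That theorem builds on the stability and convergence theorems of \cite{AMP}, and one of its hypotheses is checked with Sard's theorem. Later results keep this architecture. The theorem of \cite{FMSV} assumes geometric ergodicity with a common drift function, and needs either a Sard type condition or a Lyapunov function with locally Lipschitz gradient. The asymptotic analysis of \cite{GKDG} allows biased samplers, but uses a quantitative Sard theorem and holds on the event that the iterates are bounded.

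Our purpose is to replace these layers by a direct argument. We take as drift function a negative power of the \emph{complete} likelihood. It depends on the parameter, but at the current sample it can only decrease when the parameter is updated, and moment bounds follow at once. We solve the Poisson equation by a Neumann series, whose dependence on the parameter is Lipschitz by the resolvent identity. We then subtract an averaged noise $r_k$ from the iterates. A step of size $\gamma_k$ of the remaining sequence lowers the log-likelihood by at most $C\gamma_k(|r_k|^2+\gamma_k^2)$, and these losses are summable. The only limit theorems we quote are that a nonnegative supermartingale $(Z_k)_{k\ge n}$ converges almost surely and satisfies $\Prob(\sup_k Z_k\ge u)\le \E Z_n/u$.

Several devices are borrowed, and are proved again here in the form we need. The cone argument is from \cite{JH}, the Gaussian bounds on the proposal from \cite{At,AK}, and the use of a small power of the target from \cite{FMRR}. The residual kernel goes back to Nummelin \cite{Nu} (see also \cite{GM,HL}), and concave transforms of drift functions appear in \cite{JR}. Correcting the iterates by polynomially bounded solutions of the Poisson equation is the method of \cite{BMP}; see \cite{LXZ} for a recent supermartingale version. The averaged noise is used for nonexpansive maps in \cite[Section~2.1]{BC}, where it enters at first order. Our formula for the gradient of the likelihood comes from \cite[Lemma~2]{DLM}. To our knowledge, the use of the maximization step to dispense with a common drift function is new, and so is the use of the averaged noise to dispense with Sard's theorem.

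Section~\ref{sec:ml} recalls the model and the algorithm, and Section~\ref{sec:theory} states the results. Section~\ref{sec:bme} checks our tail condition on the template model, and Section~\ref{sec:concl} concludes. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Maximum likelihood estimation}\label{sec:ml}

\subsection{The incomplete data setting}

The observations are fixed and omitted from the notation. The hidden variable is $z\in\R^d$, and the complete likelihood belongs to a curved exponential family:
\[
f(z;\theta)=f_0(z)\exp L(S(z),\theta),\qquad L(s,\theta)=-\psi(\theta)+\ps{s}{\phi(\theta)},\qquad\theta\in\Theta .
\]
Here $f_0>0$ is the Lebesgue density of the reference measure, and $S$ takes its values in a set $\Sr\subset\R^m$. The observed log-likelihood and the posterior density are
\[
l(\theta)=\log\int f(z;\theta)\,dz,\qquad p_\theta(z)=e^{-l(\theta)}f(z;\theta).
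\]
For $s\in\Sr$, let $\hte(s)$ be a maximizer of $L(s,\cdot)$, and put
\[
\pi_s=p_{\hte(s)},\qquad T(s)=\int S(z)\pi_s(z)\,dz,\qquad w(s)=-l(\hte(s)).
\]

\subsection{Description of the sampler}

Fix $b,\delta,\varepsilon>0$. Let $D_s(x)$ be the projection of $\nabla\log\pi_s(x)$ on the closed centered ball of radius $b$. Let $\varphi(D,\cdot)$ be the density of $\mathcal N\big(\delta D,\delta(\varepsilon I+DD^T)\big)$. The AMALA is the Metropolis--Hastings kernel with target $\pi_s$ and proposal $q_s(x,z)=\varphi(D_s(x),z-x)$:
\begin{equation}\label{eq:kernel}
\Pi_sg(x)=g(x)+\int\big(g(z)-g(x)\big)a_s(x,z)\,dz,\qquad
a_s(x,z)=\min\Big\{q_s(x,z),\frac{\pi_s(z)}{\pi_s(x)}q_s(z,x)\Big\}.
\end{equation}
It leaves $\pi_s$ invariant, because $\pi_s(x)a_s(x,z)$ is symmetric in $(x,z)$.

\subsection{Description of the estimation algorithm}\label{sec:algo}

Let $(\K_j)_{j\ge0}$ be compact sets with union $\Sr$ and $\K_j\subset\operatorname{int}\K_{j+1}$, and let $\mathrm K\subset\R^d$ be compact. Let $(\gamma_k)$ and $(\varepsilon_k)$ be positive sequences, and let $\Psi:\mathbb N\to\mathbb Z$ satisfy $\Psi(\nu)>-\nu$. The algorithm starts from $(z_0,s_0)\in\mathrm K\times\K_0$ with counters $j=\nu=\zeta=0$. Iteration $k\ge1$ has three steps.
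\begin{enumerate}
\item Draw $z^*\sim\Pi_{s_{k-1}}(z_{k-1},\cdot)$ and put $s^*=s_{k-1}+\gamma_\zeta(S(z^*)-s_{k-1})$.
\item If $s^*\in\K_j$ and $|s^*-s_{k-1}|\le\varepsilon_\zeta$, set $(z_k,s_k)=(z^*,s^*)$ and add $1$ to $\nu$ and to $\zeta$. Otherwise \emph{restart}: choose $(z_k,s_k)\in\mathrm K\times\K_0$ by any non-anticipating rule, and replace $(j,\nu,\zeta)$ by $(j+1,0,\zeta+\Psi(\nu))$.
\item Set $\theta_k=\hte(s_k)$.
\end{enumerate}
This is the scheme of \cite[Theorem~4.1]{AKT}, which is the result applied in \cite{AK}. See Remark~\ref{rem:index} for the index of the step size.

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

We keep the labels of \cite{AK}. Let $\mathcal A$ be the closed convex hull of $S(\R^d)$.
\begin{description}
\item[(M1)] $\Theta$ is open, $\Sr$ is open and convex, and $S:\R^d\to\Sr$ is Borel and integrable against each $p_\theta$.
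\item[(M2)] $\psi$ and $\phi$ are $C^2$.
\item[(M3)] $\theta\mapsto\int S(z)p_\theta(z)\,dz$ is a $C^1$ map from $\Theta$ to $\Sr$.
\item[(M4)] $l$ is $C^1$, and $\int f(z;\theta)\,dz$ may be differentiated under the integral sign.
\item[(M5)] The maximizer $\hte:\Sr\to\Theta$ exists and is $C^1$.
\item[(M7)(ii)] For some $M_0$ and all $M_1>M_0$, the set $\{s\in\mathcal A\cap\Sr: w(s)\le M_1\}$ is compact.
\item[(M8)] $|S|$ is bounded by a polynomial.
\item[(A4$'$)] $(\gamma_k)$ and $(\varepsilon_k)$ are non-increasing, $\varepsilon_k\to0$, $\sum\gamma_k=\infty$, and $\sum\{\gamma_k^2+(\gamma_k/\varepsilon_k)^p\}<\infty$ for some $p\ge2$.
\end{description}
The remaining assumptions concern the tails of the posterior. Write $\nn(x)=x/|x|$.
\begin{description}
\item[(B1)] Each $\pi_s$ is positive and $C^1$, with
\[
\lim_{|x|\to\infty}\ps{\nn(x)}{\nabla\log\pi_s(x)}=-\infty,\qquad
\limsup_{|x|\to\infty}\frac{\ps{\nn(x)}{\nabla\log\pi_s(x)}}{|\nabla\log\pi_s(x)|}<0 .
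\]
\item[(B4)] For each compact $\K\subset\Sr$, $\sup_{s\in\K}|\nabla\log\pi_s|$ is bounded by a polynomial.
\end{description}
Uniformity in $s$ comes from either of two conditions. The first is that of \cite{AK}. In it, $\bar V=\sup_{s\in\Sr}c_s\pi_s^{-\beta_0}$, where $0<\beta_0<1$ and the constants $c_s$ are such that $c_s\pi_s^{-\beta_0}\ge1$.
\begin{description}
\item[(B3)] $\limsup_{\alpha\downarrow0}\,\sup_{s,x}\Pi_s\bar V^\alpha(x)=1$.
\item[(B3$'$)] For each compact $\K\subset\Sr$, both conditions in (B1) hold with $\sup_{s\in\K}$ inside the limits.
\end{description}
The \emph{standing assumptions} are (M1)--(M5), (M8), (B1), (B4), and one of (B3) and (B3$'$).

\subsection{Drift condition for the AMALA}

Property (iv) below takes the place of a common drift function.

\begin{prop}\label{prop:drift}
Under the standing assumptions, let $\K\subset\Sr$ be compact. There are functions $(V_s)_{s\in\K}$, a polynomial $P$, constants $\kappa\in(0,1)$ and $B<\infty$, a ball $\sm$, and a positive multiple $\lambda$ of Lebesgue measure on $\sm$, such that for all $s\in\K$:
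\begin{enumerate}
\item[(i)] $\Pi_s(x,\cdot)\ge\lambda$ for $x\in\sm$;
\item[(ii)] $|x|\le\log V_s(x)\le P(x)$ for all $x$;
\item[(iii)] $\Pi_sV_s\le(1-\kappa)V_s+B\one_\sm$;
\item[(iv)] $V_{s'}(z)\le V_s(z)$ whenever $s'=s+\gamma(S(z)-s)\in\K$ with $0<\gamma\le1$.
\end{enumerate}
\end{prop}

The proof is in Section~\ref{sec:proofdrift}.

\subsection{Convergence of the estimated sequence}

\begin{theorem}\label{th:main}
Make the standing assumptions, together with \textup{(M7)(ii)} and \textup{(A4$'$)}. Suppose that $\K_0\subset\mathcal A\cap\{w<M_0\}$. Then, for all $(z_0,s_0)\in\mathrm K\times\K_0$, almost surely the algorithm restarts finitely many times and
\[
\lim_{k\to\infty}\dist(\theta_k,\mathcal L)=0,\qquad\text{where }\mathcal L=\{\theta\in\Theta:\nabla l(\theta)=0\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. This statement contains \cite[Theorem~1]{AK}, which makes four further assumptions: that $l$ and $\hte$ are $m$ times differentiable (M6), that the critical values of $w$ lie below $M_0$ (M7)(i), that $\pi_s$ and $\nabla\log\pi_s$ are continuous in $s$ (B2), and that $\sum\gamma_k\varepsilon_k^a<\infty$ for some $a\in(0,1)$ (part of (A4)).

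\begin{rem}\label{rem:B3}
We include (B3$'$) because (B1) and (B3) cannot both hold on $\R^d$. Indeed, (B1) forces $\bar V(x)\to\infty$ as $|x|\to\infty$. One step of $\Pi_s$ has length less than a fixed constant with probability at least $1/2$. Hence $\sup_x\Pi_s\bar V^\alpha(x)=\infty$ for every $\alpha>0$. Our proof makes no use of this contradiction, but the case (B3$'$) is the one with content. It expresses the uniformity used in the proof of \cite[Proposition~1]{AK}, where a cone and a radius are taken independent of $s$. We do not claim that (B3) can be deleted with nothing in its place.

Condition (B3) can hold if the hidden variable ranges over a bounded open set with Lebesgue reference measure, proposals outside the set being rejected. Then $|\log\pi_s|$ is bounded by (M8), so Proposition~\ref{prop:drift} holds with $V_s$ constant and $\sm$ the whole set. Section~\ref{sec:proofmain} applies unchanged.
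\end{rem}

\begin{rem}\label{rem:index}
Algorithm~1 of \cite{AK} is printed with $\gamma_k$ in place of $\gamma_\zeta$. Our proof also covers this variant when $\Psi\le1$, since the threshold used at iteration $k$ is then at least $\varepsilon_k$. For general $\Psi$ we follow \cite{AKT}, as the proof in \cite{AK} does, because (A4) gives no control of $\gamma_k/\varepsilon_\zeta$ for $\zeta>k$.
\end{rem}

\section{Application to the deformable template model}\label{sec:bme}

In the model of \cite{AAT,AK}, $\log\pi_s(z)$ is the sum of a centered Gaussian log-density, a data term and a constant. The data term is a negative multiple of the squared distance between the images and the deformed template. Suppose that the kernel defining the template is bounded with bounded continuous gradient, as a Gaussian kernel is. Then the data term has a bounded gradient in $z$, uniformly for parameters in a compact set. So for $s$ in a compact set,
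\[
\ps{\nn(z)}{\nabla\log\pi_s(z)}\le C-c|z|,\qquad|\nabla\log\pi_s(z)|\le C(1+|z|),
\]
with constants $c,C>0$ independent of $s$. This gives (B1), (B3$'$) and (B4).

\section{Conclusion}\label{sec:concl}

The convergence of AMALA-SAEM follows from a one step drift inequality and the structure of the maximization step. The sampler enters only through the Gaussian bounds \eqref{eq:sandwich} and the smoothness of $\log\varphi$ in $D$. The same proof therefore applies to Gaussian random walk Metropolis and to MALA with truncated drift. We have not revisited the central limit theorem of \cite{AK}, which needs further assumptions.

\section{Appendix}\label{sec:proofs}

Throughout, $\K\subset\Sr$ is compact and $s,s'\in\K$. The letters $c,C$ denote positive constants, and $P$ denotes a function of the form $C(1+|x|^2)^i$ with $C\ge1$ and $i\in\mathbb N$. They may change at each occurrence and may depend on $\K$ and $\mathrm K$. They never depend on $s$, $s'$ or a time index.

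The maps $T$, $\eta=\phi\circ\hte$ and $\chi=(\psi+l)\circ\hte$ are $C^1$, hence Lipschitz on compact subsets of $\Sr$, and
\begin{equation}\label{eq:logpi}
\log\pi_s(x)-\log\pi_{s'}(x)=\ps{S(x)}{\eta(s)-\eta(s')}-\chi(s)+\chi(s').
\end{equation}
In particular $\log\pi_s(0)$ is bounded on $\K$, so (B4) gives $|\log\pi_s|\le P$.

For $|D|\le b$, the density $\varphi(D,u)$ lies between two functions $q_-(u)=ce^{-C|u|^2}$ and $q_+(u)=Ce^{-c|u|^2}$. Writing $\rho=\pi_s(z)/\pi_s(x)$, we get
\begin{equation}\label{eq:sandwich}
\min(1,\rho)\,q_-(z-x)\le a_s(x,z)\le\min(1,\rho)\,q_+(z-x).
\end{equation}

\subsection{Proof of Proposition \ref{prop:drift}}\label{sec:proofdrift}

By \eqref{eq:sandwich} and $|\log\pi_s|\le P$, we have $a_s\ge c$ on $\sm\times\sm$ for any given ball $\sm$. So (i) holds for every ball.

\subsubsection{The case (B3$'$)}

Choose $\omega\in(0,1)$ such that $\ps{\nn(x)}{\nabla\log\pi_s(x)}\le-3\omega|\nabla\log\pi_s(x)|$ for all $s\in\K$ and all large $|x|$. Let $U_x$ be the ball with center $-\nn(x)$ and radius $\omega$. Since $q_-$ is radial, the following numbers $\kappa,\beta\in(0,1)$ do not depend on $x$:
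\[
\kappa=\frac13\int_{U_x}q_-,\qquad\beta=\kappa\Big/\!\int q_+ .
\]
For a large constant $A$, put
\[
V_s=A\,f(\cdot\,;\hte(s))^{-\beta}=A\,e^{\beta w(s)}\pi_s^{-\beta}.
\]
Integrating the first limit in (B3$'$) along rays gives $\log\pi_s(x)\le C-|x|/\beta$. Together with $|\log\pi_s|\le P$, this proves (ii).

For (iii), start from
\begin{equation}\label{eq:ratio}
\frac{\Pi_sV_s(x)}{V_s(x)}-1=\int(\rho^{-\beta}-1)\,a_s(x,z)\,dz .
\end{equation}
By concavity, $\rho^{1-\beta}\le(1-\beta)\rho+\beta$. So on $\{\rho<1\}$ the integrand is at most $(\rho^{1-\beta}-\rho)\,q_+(z-x)\le\beta q_+(z-x)$, and this region contributes at most $\kappa$. On $\{\rho\ge1\}$ the integrand is nonpositive.

Now let $|x|$ be large, let $u\in U_x$, and let $x'$ lie on the segment $[x,x+u]$. Then $|\nn(x')-\nn(x)|\le\omega$, so $|u+\nn(x')|\le2\omega$ and
\[
\ps{u}{\nabla\log\pi_s(x')}\ge\omega\,|\nabla\log\pi_s(x')| .
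\]
The right side tends to infinity with $|x|$, uniformly in $s$, $u$ and $x'$. Integrating along the segment shows that $\rho^{-\beta}\le1/3$ for all $z\in x+U_x$, once $x$ is outside a large ball $\sm$. By \eqref{eq:sandwich}, these points $z$ contribute at most $-2\kappa$. Thus \eqref{eq:ratio} is at most $-\kappa$ outside $\sm$. On $\sm$ it is at most $\kappa$, and $V_s\le C$. This proves (iii).

For (iv), put $\theta=\hte(s)$ and $\theta'=\hte(s')$. Since $L$ is affine in its first argument,
\[
0\le L(s',\theta')-L(s',\theta)=(1-\gamma)\big[L(s,\theta')-L(s,\theta)\big]+\gamma\log\frac{f(z;\theta')}{f(z;\theta)} .
\]
The bracket is nonpositive, so $f(z;\theta')\ge f(z;\theta)$.

\subsubsection{The case (B3)}

Fix $s^\circ\in\Sr$ and $\alpha>0$ with $\sup_{s,x}\Pi_s\bar V^\alpha(x)\le2$. Take $V_s=V=A\pi_{s^\circ}^{-\alpha\beta_0}$ for every $s$. Then (iv) is trivial, and (ii) follows as above from (B1) at $s^\circ$. Since $V\le C\bar V^\alpha$, we have $\Pi_sV\le B$ for some constant $B$. This gives (iii) with $\kappa=1/2$ and any ball $\sm\supset\{V\le2B\}$.\qed

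\subsection{Proof of Theorem \ref{th:main}}\label{sec:proofmain}

\subsubsection{The Poisson equation}

\begin{lemma}\label{lem:kernel}
If $|g|\le P$, then $\Pi_s|g|\le P$ and $|\Pi_sg-\Pi_{s'}g|\le P\,|s-s'|$. The new polynomials depend on $g$ only through the first one.
\end{lemma}

\begin{proof}
The first bound follows from $a_s(x,z)\le q_+(z-x)$.

Choose finitely many pairs $s_i,s_i'\in\K$ such that the vectors $\eta(s_i)-\eta(s_i')$ form a basis of the span of all such differences. The coordinates $c_i$ of $\eta(s)-\eta(s')$ in this basis satisfy $|c_i|\le C|s-s'|$. By \eqref{eq:logpi}, the functions $\log\pi_s-\log\pi_{s'}$ and $\sum_ic_i(\log\pi_{s_i}-\log\pi_{s_i'})$ differ by a constant. Take gradients and use (B4). Since the projection on a ball is $1$-Lipschitz, we get $|D_s-D_{s'}|\le P\,|s-s'|$.

We also have $|\nabla_D\log\varphi(D,u)|\le C(1+|u|^2)$ for $|D|\le b$, and $|\log\pi_s-\log\pi_{s'}|\le P\,|s-s'|$ by \eqref{eq:logpi} and (M8). So $\log a_s(x,z)$ is the minimum of two functions of $s$ with Lipschitz constant $P(x)P(z)$. The inequality $|a-a'|\le\max(a,a')\,|\log a-\log a'|$ gives
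\[
|a_s(x,z)-a_{s'}(x,z)|\le q_+(z-x)P(x)P(z)\,|s-s'| .
\]
Inserting this in \eqref{eq:kernel} proves the second bound.
\end{proof}

\begin{lemma}\label{lem:poisson}
There are functions $g_s:\R^d\to\R^m$, $s\in\K$, such that
\[
g_s-\Pi_sg_s=S-T(s),\qquad|g_s|\le P,\qquad|g_s-g_{s'}|\le P\,|s-s'| .
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:drift}(i), $R_sg=\Pi_sg-\lambda(g)\one_\sm$ defines a nonnegative kernel. Put $G_s=\sum_{k\ge0}R_s^k$. We claim that
\begin{equation}\label{eq:G}
|g|\le P\quad\Longrightarrow\quad G_s|g|\le P .
\end{equation}
For an integer $i\ge1$, the function $\Phi(v)=(i+\log v)^i$ is increasing and concave on $[1,\infty)$, and $v\Phi'(v)=i(i+\log v)^{i-1}$. Bound $\Phi$ by its tangent at $V_s(x)$, and use (ii) and (iii):
\[
\Pi_s\Phi(V_s)\le\Phi(V_s)+\Phi'(V_s)(\Pi_sV_s-V_s)\le\Phi(V_s)-\kappa(1+|x|)^{i-1}+B\Phi'(1)\one_\sm .
\]
Since $R_s1=1-\lambda(\sm)\one_\sm$, the positive function $W=\Phi(V_s)+B\Phi'(1)/\lambda(\sm)$ satisfies $R_sW\le W-\kappa(1+|x|)^{i-1}$. Iterating gives $\kappa\,G_s(1+|\cdot|)^{i-1}\le W\le P$, which proves \eqref{eq:G}.

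Put $g_s=G_s(S-T(s))$. Then $|g_s|\le P$ and $(I-R_s)g_s=S-T(s)$. Integrate this identity against $\pi_s$, which is invariant and has moments of all orders by (B1). We find $\pi_s(\sm)\lambda(g_s)=0$. Hence $R_sg_s=\Pi_sg_s$, and $g_s$ solves the Poisson equation. Finally,
\[
(I-R_s)(g_s-g_{s'})=T(s')-T(s)+(\Pi_s-\Pi_{s'})g_{s'} .
\]
By Lemma~\ref{lem:kernel}, the right side is bounded by $P\,|s-s'|$. Apply $G_s$ and use \eqref{eq:G}. The series on the left converges absolutely and telescopes to $g_s-g_{s'}$.
\end{proof}

\subsubsection{The recursion without restarts}

Fix $n$ with $\gamma_n\le1$ and a starting point $(z_n,s_n)\in\mathrm K\times\K$. Until the last paragraph of the proof, $(z_k,s_k)_{k\ge n}$ denotes the recursion
\begin{equation}\label{eq:free}
z_{k+1}\sim\Pi_{s_k}(z_k,\cdot),\qquad s_{k+1}=s_k+\gamma_k\big(S(z_{k+1})-s_k\big).
\end{equation}
It stays in the convex set $\Sr$. Let $(\F_k)$ be its filtration and let $\tau=\inf\{k\ge n:s_k\notin\K\}$. We split $s_k=t_k+r_k$, where $t_n=s_n$, $r_n=0$ and
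\[
t_{k+1}=(1-\gamma_k)t_k+\gamma_kT(s_k),\qquad
r_{k+1}=(1-\gamma_k)r_k+\gamma_k\big(S(z_{k+1})-T(s_k)\big).
\]
For $k\le\tau$, the point $t_k$ lies in the convex hull $\K'$ of $\K\cup T(\K)$, which is a compact subset of $\Sr$. In particular $|r_k|\le C$ for $k<\tau$.

By Proposition~\ref{prop:drift}(iv) and then (iii),
\[
\E\big[V_{s_{k+1}}(z_{k+1})\one_{k+1<\tau}\big]\le\E\big[V_{s_k}(z_{k+1})\one_{k<\tau}\big]\le(1-\kappa)\,\E\big[V_{s_k}(z_k)\one_{k<\tau}\big]+B .
\]
So these expectations are bounded. By (ii), for every $P$,
\begin{equation}\label{eq:moments}
\E\big[(P(z_k)+P(z_{k+1}))\one_{k<\tau}\big]\le C\qquad(k\ge n).
\end{equation}

The next lemma shows that $r_k$ is small. Put $\Delta_n=\gamma_n+\sum_{k\ge n}\gamma_k^2$, which tends to $0$.

\begin{lemma}\label{lem:noise}
For every $u>0$,
\[
\Prob\Big(\sup_{n\le k<\tau}|r_k|^2+\sum_{n\le k<\tau}\gamma_k|r_k|^2\ge u\Big)\le\frac{C\Delta_n}{u}.
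\]
Moreover $r_k\to0$ almost surely on $\{\tau=\infty\}$.
\end{lemma}

\begin{proof}
The function $v_s=\Pi_sg_s=g_s-S+T(s)$ obeys the same two bounds as $g_s$. For $k<\tau$ put
\[
\tilde r_k=r_k+\gamma_kv_{s_k}(z_k),\qquad\xi_{k+1}=g_{s_k}(z_{k+1})-v_{s_k}(z_k),
\]
so that $\E[\xi_{k+1}\mid\F_k]=0$ on $\{k<\tau\}$. For $k+1<\tau$, the identity $S-T(s_k)=g_{s_k}-v_{s_k}$ gives
\[
\tilde r_{k+1}=(1-\gamma_k)\tilde r_k+\gamma_k\xi_{k+1}+\Big[\gamma_k^2v_{s_k}(z_k)+(\gamma_{k+1}v_{s_{k+1}}-\gamma_kv_{s_k})(z_{k+1})\Big].
\]
Let $\mu_k=\gamma_k^2+\gamma_k-\gamma_{k+1}$, so that $\sum_{k\ge n}\mu_k=\Delta_n$. Since $|s_{k+1}-s_k|\le\gamma_kP(z_{k+1})$, the bracket is bounded by $\mu_kP(z_k)P(z_{k+1})$. The other terms are bounded by $P(z_k)P(z_{k+1})$. Therefore $X_k=|\tilde r_k|^2\one_{k<\tau}$ satisfies
\[
X_{k+1}\le\Big(|(1-\gamma_k)\tilde r_k+\gamma_k\xi_{k+1}|^2+\mu_kP(z_k)P(z_{k+1})\Big)\one_{k<\tau}.
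\]
Expanding the square and using the first bound of Lemma~\ref{lem:kernel}, we get
\[
\E[X_{k+1}\mid\F_k]\le(1-\gamma_k)X_k+Y_k,\qquad Y_k=\mu_kP(z_k)\one_{k<\tau}.
\]
We fix this last $P$, large enough that $P\ge|v_s|^2$ as well. Then $Z_k=X_k+\E[\sum_{i\ge k}Y_i\mid\F_k]$ is a nonnegative supermartingale, with
\[
\E[Z_{k+1}\mid\F_k]\le Z_k-\gamma_kX_k,\qquad|r_k|^2\one_{k<\tau}\le2X_k+2Y_k\le2Z_k .
\]
By \eqref{eq:moments}, $\sum_{i\ge k}\E Y_i\le C\Delta_k$. As $X_n\le Y_n$, it follows that $\sum_k\gamma_k\E X_k\le\E Z_n\le C\Delta_n$. The maximal inequality for $Z$ now bounds the supremum in the statement, and Markov's inequality bounds the sum.

Since $\sum\gamma_k=\infty$, we also have $\liminf\E Z_k=\liminf\E X_k=0$. By Fatou's lemma, the almost sure limit of $Z_k$ is $0$.
\end{proof}

The last lemma is deterministic. Put $N(s)=|\nabla l(\hte(s))|^2$.

\begin{lemma}\label{lem:descent}
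For $n\le k<\tau$,
\[
w(t_{k+1})\le w(t_k)-c\,\gamma_k\int_0^1N\big(t_k+\sigma(t_{k+1}-t_k)\big)\,d\sigma+C\gamma_k\big(|r_k|^2+\gamma_k^2\big).
\]
\end{lemma}

\begin{proof}
Let $t$ lie on the segment $[t_k,t_{k+1}]\subset\K'$. Write
\[
t_{k+1}-t_k=\gamma_k\big(T(t)-t+e\big),\qquad e=T(s_k)-T(t)+t-t_k .
\]
Since $|t-t_k|\le C\gamma_k$ and $T$ is Lipschitz on $\K'$, we have $|e|\le C(|r_k|+\gamma_k)$.

At the maximizer $\theta=\hte(t)$, the gradient $\nabla_\theta L(t,\theta)$ vanishes and the matrix $J=-\nabla_\theta^2L(t,\theta)$ is positive semidefinite. Differentiating $\nabla_\theta L(t,\hte(t))=0$ gives $\partial\phi(\theta)^T=J\,\partial\hte(t)$, where $\partial$ denotes a Jacobian matrix. Put $u=\partial\hte(t)(T(t)-t)$ and $v=\partial\hte(t)\,e$. By (M4),
\[
\nabla l(\theta)=\nabla_\theta L(T(t),\theta)=\partial\phi(\theta)^T(T(t)-t)=Ju .
\]
Using $\ps{J(u+v)}{u+v}\ge0$ and then $|Ju|^2\le\|J\|\ps{Ju}{u}$, we obtain
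\[
\ps{\nabla w(t)}{T(t)-t+e}=-\ps{Ju}{u+v}\le-\tfrac12\ps{Ju}{u}+\tfrac12\ps{Jv}{v}\le-cN(t)+C|e|^2,
\]
because $J$ and $\partial\hte$ are bounded on $\K'$. Integrating along the segment proves the lemma.
\end{proof}

\subsubsection{End of the proof}

\paragraph{Convergence in a compact set.}
We show that $\dist(\hte(s_k),\mathcal L)\to0$ almost surely on $\{\tau=\infty\}$. On this event, Lemma~\ref{lem:noise} gives $\sum\gamma_k|r_k|^2<\infty$ and $r_k\to0$ almost surely. Let $t(\cdot)$ be the polygonal path which goes from $t_k$ to $t_{k+1}$ in time $\gamma_k$. It is defined on $[0,\infty)$, is Lipschitz, and stays in $\K'$, where $w$ is bounded. Summing the inequalities of Lemma~\ref{lem:descent} gives $\int_0^\infty N(t(\sigma))\,d\sigma<\infty$. The integrand is nonnegative and uniformly continuous, so it tends to $0$. Hence $N(t_k)\to0$, and $N(s_k)\to0$ as well. The sequence $\hte(s_k)$ stays in the compact set $\hte(\K)$ and all its limit points lie in $\mathcal L$, which proves the claim.

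\paragraph{Stability.}
By (M7)(ii), the set $\mathcal W=\{s\in\mathcal A\cap\Sr:w(s)\le M_0+1\}$ is compact. We now take $\K=\{s:\dist(s,\mathcal W)\le2\iota\}$, with $\iota>0$ so small that $\K\subset\Sr$. Start \eqref{eq:free} in $\mathrm K\times\K_0$. Then $t_k\in\mathcal A$ for all $k$, since $T$ takes its values in $\mathcal A$. By Markov's inequality, (M8) and \eqref{eq:moments},
\[
\Prob\big(|s_{k+1}-s_k|>\varepsilon_k\text{ for some }n\le k<\tau\big)\le C\sum_{k\ge n}(\gamma_k/\varepsilon_k)^p .
\]
Combine this with Lemmas~\ref{lem:noise} and~\ref{lem:descent} and with $w(t_n)<M_0$. There is an $n_0$, independent of the starting point, such that for $n\ge n_0$ the following event has probability at least $1/2$:
\[
w(t_k)\le M_0+1,\qquad|r_k|\le\iota,\qquad|s_{k+1}-s_k|\le\varepsilon_k\le\iota\qquad\text{for all }n\le k<\tau .
\]
On this event, $k<\tau$ implies $t_k\in\mathcal W$ and therefore $s_{k+1}\in\K$. Thus $\tau=\infty$, and no increment ever exceeds its threshold.

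\paragraph{Restarts.}
We return to the algorithm of Section~\ref{sec:algo}. Call run $j$ the stretch which follows the $j$th restart, run $0$ being the initial one. A run with $\nu$ retained steps, together with the restart that ends it, raises $\zeta$ by $\nu+\Psi(\nu)\ge1$. So run $j$ starts in $\mathrm K\times\K_0$ with $\zeta\ge j$. Conditionally on the past, it follows \eqref{eq:free} with $n=\zeta$ until it ends.

For large $j$ we have $j\ge n_0$ and $\K\subset\K_j$, because the interiors of the $\K_j$ cover $\Sr$. By the stability step, run $j$ then ends with conditional probability at most $1/2$. Hence there are almost surely finitely many restarts.

If run $j$ never ends, it stays in $\K_j$. Condition on the past at the first time in this run at which $\gamma_\zeta\le1$. Apply the convergence step with $\K_j$ in place of $\K$, and with $\mathrm K$ reduced to the current sample. This gives $\dist(\theta_k,\mathcal L)\to0$ almost surely on the event that run $j$ is the last. Taking the union over $j$ completes the proof.\qed

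\end{document}
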